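\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\renewcommand{\O}{\mathcal O}
\newcommand{\hd}{\widehat d}
\newcommand{\hdelta}{\widehat\delta}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\bmu}{\overline\mu}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A short proof of consistency\\ for clustering piecewise stationary processes}
\author{Claude}
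\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khaleghi and Ryabko showed that piecewise stationary ergodic samples can be clustered consistently according to the sets of distributions that generate their segments. Their proof rests on earlier results on multiple change-point estimation. We give a short proof whose only probabilistic input is the convergence of frequencies. The change points need not be located at all: of two adjacent blocks of a fine grid at least one is stationary, and this is enough to estimate the required distance, in nearly linear instead of quadratic time. With one further lemma, also proved here, the same argument gives the theorem for the original algorithm, including its complexity bound.
\end{abstract}

\section{Introduction}
In time-series clustering one is given several sequences and wishes to group those that come from the same source. If each sequence is stationary ergodic, its source is its process distribution. If a sequence is pieced together from stationary ergodic segments, a natural substitute is the set of the distributions of these segments, regardless of their order and duration. This formulation is due to Khaleghi and Ryabko \cite{KR19}. Their main theorem says that a farthest-point algorithm almost surely finds the correct clusters once the samples are long enough, given the number of clusters and a lower bound on the relative lengths of the segments. No independence or mixing is assumed, within or between the samples.

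The heart of the matter is to estimate a Hausdorff-type distance between two sets of segment distributions. In \cite{KR19} each sample is cut at estimated change points and the pieces are compared. The proof imports two substantial results: that the list of estimates misses no change point \cite[Theorem~1]{KR12}, and that the frequencies in each piece approach those of its dominant segment \cite[Lemma~2]{KR14}. A case analysis then matches the pieces to the segments.

Our starting point is that a fixed grid of blocks would do just as well, were it not for the blocks that straddle a change point. We do not try to identify these blocks. {\em Two of them are never adjacent, so they can be neutralized by taking a minimum or a maximum over each pair of neighbours.} Together with one lemma on frequencies, this gives a consistent estimate of the same distance, and hence consistent clustering under the same assumptions, with no change-point analysis.

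Our {\em main result}, Theorem~\ref{thm:main}, covers both this algorithm and the original one, so it contains \cite[Theorem~1]{KR19} as stated. The two distance estimates are instances of one formula and share one proof. The original algorithm needs just one more step, Lemma~\ref{lem:list}. There the lemma on frequencies reduces the analysis of the change-point estimator to locating the peak of an explicit function. None of the results of \cite{KR12,KR14,KR19} is assumed.

Several ingredients come from earlier work. The step from consistent distances to consistent clusters is that of \cite{R10,KRMP16}, with the initialization of \cite{KKZ94}. Locating a single change by maximizing an empirical distributional distance goes back to \cite{RR10}. Grids that isolate change points, and the computation of frequencies in a subsequence from those in its parts or in prefixes, are used in \cite{KR12,KR13,KR14}; our Lemma~\ref{lem:freq} is a uniform version of such estimates, shortened by Scheff\'e's argument \cite{S47}. Removing isolated outliers by local minima and maxima is familiar from mathematical morphology \cite{Serra82}. We are not aware of an earlier use of this device for the present problem, or of another proof of the theorem of \cite{KR19}.

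\section{Preliminaries}
We write $a..b$ for $\{a,\dots,b\}$. A process is a Borel probability measure on $\R^\N$. For $u,v\in\N$ let $\Delta_{u,v}$ be the partition of $\R^u$ into half-open dyadic cubes of side $2^{-v}$. For $B\in\Delta_{u,v}$ we write $\mu(B)$ for the probability that $X_{1..u}\in B$ under the process $\mu$. If $X_1,X_2,\dots$ has a stationary ergodic distribution $\mu$, then with probability $1$, for all of these countably many cubes,
\begin{equation}\label{eq:erg}
\lim_{s\to\infty}\frac1s\,\#\{t\in 1..s: X_{t..t+u-1}\in B\}=\mu(B).
\end{equation}
This convergence is part of the definition of ergodicity in \cite{KR19}; under the usual definition it is Birkhoff's theorem, see \cite{Gray88}.

\begin{definition}[Distributional distance \cite{Gray88}]
Fix positive summable weights $w_j$, for example $w_j=1/(j(j+1))$. For an array $p$ of real numbers indexed by the cubes, put
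\[
\|p\|_{u,v}:=\sum_{B\in\Delta_{u,v}}|p(B)|,\qquad \|p\|:=\sum_{u,v\in\N}w_uw_v\|p\|_{u,v}.
\]
The distributional distance between two processes is $d(\mu,\mu'):=\|\mu-\mu'\|$.
\end{definition}
\noindent The probabilities of the cubes determine a process, so $d$ is a metric.

A {\em window} of a sample $Y_{1..L}$ is a real interval $I=(a,b]\subseteq(0,L]$, of length $|I|:=b-a$. A window is always understood together with its sample. Its {\em $u$-words} are the subsequences $Y_{t..t+u-1}$ whose indices all lie in $I$.

\begin{definition}[Empirical distance]
For $B\in\Delta_{u,v}$ let $\hmu_I(B)$ be the fraction of the $u$-words of $I$ that fall in $B$, or $0$ if $I$ has no $u$-words. For windows $I,J$ of the same sample or of different samples, let $\hd(I,J):=\|\hmu_I-\hmu_J\|$.
\end{definition}

\begin{remark}\label{rem:cost}
As in \cite{KR19}, running times refer to a truncation of this series. For samples of length of order $n$, keep the terms with $u$ and $v$ up to cut-offs of order $\log n$. Sorting the quantized words for each $(u,v)$ then gives $\hd(I,J)$ in $\O((|I|+|J|)\polylog n)$ operations. Our consistency statements hold for the full series and for any cut-offs that tend to infinity.
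\end{remark}

\section{Problem formulation}
We use the model of \cite{KR19}, in lighter notation.

\paragraph{Piecewise stationary ergodic samples.}
Fix numbers $0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}<1$ and random sequences $X^{(1)},\dots,X^{(\kappa+1)}$ with stationary ergodic distributions $\mu_1,\dots,\mu_{\kappa+1}$, where $\mu_k\ne\mu_{k+1}$. Given $n\in\N$, put $\tau_k:=\lfloor n\theta_k\rfloor$ and $L:=\tau_{\kappa+1}$. The sample $\y=Y_{1..L}$ is defined by
\[
Y_t:=X^{(k)}_{t-\tau_{k-1}}\qquad\text{for } t\in S_k:=(\tau_{k-1},\tau_k].
\]
The windows $S_k$ are its {\em segments}, and $\tau_1,\dots,\tau_\kappa$ are its {\em change points}. Its set of segment distributions is $\M(\y):=\{\mu_1,\dots,\mu_{\kappa+1}\}$. Primes denote the same objects for a second sample $\y'$.

\paragraph{Clustering problem.}
We observe $N$ such samples $\y_1,\dots,\y_N$ with a common $n$, each with its own unknown $\kappa$, $\theta_k$ and $\mu_k$. All the underlying sequences are defined on one probability space, with arbitrary dependence. Let $\alpha>0$ be the smallest of the differences $\theta_k-\theta_{k-1}$ over all the samples. The algorithm is given the number $m$ of distinct sets $\M(\y_i)$ and a number $\lambda\in(0,\alpha]$. Thus in every sample
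\begin{equation}\label{eq:len}
|S_k|\ge\lfloor\alpha n\rfloor\ge\lfloor\lambda L\rfloor,\qquad k\in1..\kappa+1.
\end{equation}
All limits are taken as $n\to\infty$, and we assume $n$ so large that $\lambda L\ge3$ for every sample.

\begin{definition}[Consistency]
The ground truth is the partition of $1..N$ in which $i$ and $j$ are in the same class exactly when $\M(\y_i)=\M(\y_j)$. An algorithm is asymptotically consistent if, with probability $1$, it outputs the ground truth for all sufficiently large $n$.
\end{definition}

\section{Main Results}
We first recall the distance to be estimated, then describe the two estimates and state the results. Everything is proved in Section~\ref{sec:proofs}.

\begin{definition}[Distance between sets of processes \cite{KR19}]
For finite non-empty sets $\M,\M'$ of processes let
\[
D(\M,\M'):=\max_{\mu\in\M}\min_{\mu'\in\M'}d(\mu,\mu'),\qquad \delta(\M,\M'):=D(\M,\M')+D(\M',\M).
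\]
\end{definition}
\noindent Since $D(\M,\M')=0$ means $\M\subseteq\M'$, the distance $\delta$ vanishes exactly when $\M=\M'$.

To estimate $D$, we represent a sample by a finite family $\U$ of {\em groups}, each group being a set of one or two windows. For families $\U,\U'$ representing $\y,\y'$ define
\begin{equation}\label{eq:Dhat}
\widehat D(\U,\U'):=\max_{G\in\U}\ \min_{I\in G}\ \min_{G'\in\U'}\ \max_{J\in G'}\ \hd(I,J).
\end{equation}
Algorithm~\ref{alg:dist} offers two rules for choosing the families. The {\em pair rule} is ours and uses only the length of the sample. The {\em list rule} is that of \cite{KR19}. Its groups are singletons, so that \eqref{eq:Dhat} reduces to the max--min expression of \cite[Algorithm~1]{KR19}. Only the list rule needs the following procedure, which we state with fixed conventions for rounding and for the ends of the sample. Ties are broken by the smallest index throughout.

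\begin{definition}[List-estimator \cite{KR12}]\label{def:list}
Let $g:=\lambda L/3$. A cell is a window $(a,a+g]$ such that $a/g-\frac12$ or $a/g-\frac13$ is an integer and $(a-g,a+2g]\subseteq(0,L]$. Its score is the distance $\hd$ between its two halves. Its candidate is the integer $t$ in the cell that maximizes $\hd\big((a-g,t],(t,a+2g]\big)$. The list-estimator goes through the cells in decreasing order of score, and lists each candidate unless it is within $\lambda L/2$ of one already listed.
\end{definition}

\begin{algorithm}[!ht]
\caption{Estimating $\delta$}\label{alg:dist}
\begin{algorithmic}[1]
\State {\bf INPUT}: samples $\y,\y'$ of lengths $L,L'$; parameter $\lambda$
\State Form $\U$ from $\y$, and likewise $\U'$ from $\y'$, by one of the following rules.
\Statex {\bf Pair rule.} Let $h:=\lfloor\lambda L/3\rfloor$. The blocks are the windows $((j-1)h,jh]$, $j\in1..\lfloor L/h\rfloor$. The groups are all the pairs of adjacent blocks.
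\Statex {\bf List rule.} Cut $(0,L]$ into pieces at the listed candidates. Of each piece keep the initial part of length $\lambda\min\{L,L'\}$, or the whole piece if it is shorter. Each of these windows is a group by itself.
\State {\bf OUTPUT}: $\hdelta(\y,\y'):=\widehat D(\U,\U')+\widehat D(\U',\U)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Farthest-point clustering \cite{R10,KR19}}\label{alg:clust}
\begin{algorithmic}[1]
\State {\bf INPUT}: samples $\y_1,\dots,\y_N$; number $m$ of clusters; parameter $\lambda$
\State $c_1\gets1$
\For{$\ell=2..m$}
\State $c_\ell\gets\argmax_{i\in1..N}\min_{j<\ell}\hdelta(\y_i,\y_{c_j})$
\EndFor
\For{$i=1..N$}
\State put $i$ in cluster number $\argmin_{\ell\in1..m}\hdelta(\y_i,\y_{c_\ell})$
\EndFor
\State {\bf OUTPUT}: the $m$ clusters
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Consistency of $\hdelta$]\label{prop:dist}
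For $\lambda\in(0,\alpha]$ and under either rule, $\hdelta(\y,\y')\to\delta(\M(\y),\M(\y'))$ with probability $1$.
\end{proposition}

\begin{theorem}[Consistency of Algorithm~\ref{alg:clust}]\label{thm:main}
Given the correct $m$ and any $\lambda\in(0,\alpha]$, Algorithm~\ref{alg:clust} is asymptotically consistent under either rule. Its running time is
\begin{align*}
&\O(mN\lambda^{-1}n\polylog n)&&\text{under the pair rule,}\\
&\O(Nn^2\polylog n+mN\lambda^{-1}n\polylog n)&&\text{under the list rule.}
\end{align*}
\end{theorem}
\noindent The statement for the list rule implies \cite[Theorem~1]{KR19}, where the bound on the running time is $\O(mN(n^2+\lambda^{-2}n)\polylog n)$.

\section{Proofs}\label{sec:proofs}
Probability enters only through the first lemma. It says that every long window $I$ behaves like the mixture
\[
\bmu_I:=\sum_{k=1}^{\kappa+1}\frac{|I\cap S_k|}{|I|}\,\mu_k .
\]

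\begin{lemma}\label{lem:freq}
With probability $1$, for every $c>0$,
\[
\hd(I,J)=\|\bmu_I-\bmu_J\|+o(1)
\]
uniformly over all windows $I,J$ of length at least $cn$ in the given samples.
\end{lemma}
\begin{proof}
Fix an outcome for which \eqref{eq:erg} holds for all the underlying sequences. Truncating the series changes $\hd$ by a uniform $o(1)$. So by the triangle inequality it suffices to show that $\sup_{|I|\ge cn}\|\hmu_I-\bmu_I\|\to0$ in each sample. Since $\|\hmu_I-\bmu_I\|_{u,v}\le2$ and the weights are summable, we may fix $u,v$ and work with $\|\cdot\|_{u,v}$.

Let $Z_k(s)$ be the array of counts $\#\{t\in1..s:X^{(k)}_{t..t+u-1}\in B\}$, $B\in\Delta_{u,v}$. Both $Z_k(s)/s$ and $\mu_k$ are probability vectors on $\Delta_{u,v}$, so \eqref{eq:erg} and dominated convergence give
\[
\|Z_k(s)/s-\mu_k\|_{u,v}=2\sum_{B\in\Delta_{u,v}}\big(\mu_k(B)-Z_k(s)(B)/s\big)^+\longrightarrow0\qquad(s\to\infty).
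\]
Hence $R_n:=\max_k\max_{s\in0..n}\|Z_k(s)-s\mu_k\|_{u,v}=o(n)$.

The observations in $I\cap S_k$ are the terms $s_k+1..s_k'$ of $X^{(k)}$, where $0\le s_k\le s'_k\le n$ and $s'_k-s_k$ is within $1$ of $|I\cap S_k|$. At most $u$ words run over the end of any one segment or of $I$. Therefore
\[
|I|\,\hmu_I=\sum_k\big(Z_k(s'_k)-Z_k(s_k)\big)+\O(1),\qquad |I|\,\bmu_I=\sum_k(s'_k-s_k)\mu_k+\O(1),
\]
with errors bounded in $\|\cdot\|_{u,v}$ in terms of $u$ and $\kappa$ alone. Subtracting, we get
$\|\hmu_I-\bmu_I\|_{u,v}\le(2(\kappa+1)R_n+\O(1))/(cn)\to0$.
\end{proof}

From now on we fix an outcome for which the conclusion of Lemma~\ref{lem:freq} holds, and argue deterministically. The following property is all that we need from a family of groups.

\begin{definition}
Given $r_n=o(n)$, say that a window $I$ has type $k$ if $|I\setminus S_k|\le r_n$. A family $\U=\U(n)$ is faithful if, for some such $r_n$, some $c>0$ and all large $n$, its windows have length at least $cn$ and
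\begin{itemize}
\item[(a)] every group contains a window that has a type;
\item[(b)] for every $k\in1..\kappa+1$, some group consists entirely of windows of type $k$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pair}
The pair rule gives a faithful family.
\end{lemma}
\begin{proof}
Take $r_n=0$. The block length $h$ grows linearly in $n$. By \eqref{eq:len} every segment has length at least $3h$, so it contains two adjacent blocks. This is (b). A block without a type has a change point in its interior, and two adjacent blocks of this kind would give two change points less than $2h$ apart. This is (a).
\end{proof}

The next lemma is needed only for the original algorithm.

\begin{lemma}\label{lem:list}
The list rule gives a faithful family.
\end{lemma}
\begin{proof}
{\em Every change point is within $o(n)$ of a listed candidate.}
Put $d_k:=d(\mu_k,\mu_{k+1})>0$. Suppose that $(p,q]\subseteq S_k\cup S_{k+1}$ and that $\tau_k,t\in(p,q)$. Then one of $(p,t]$ and $(t,q]$ lies in a single segment, and the definition of $\bmu$ gives
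\begin{equation}\label{eq:peak}
\|\bmu_{(p,t]}-\bmu_{(t,q]}\|
=d_k\min\Big\{\frac{\tau_k-p}{t-p},\frac{q-\tau_k}{q-t}\Big\}
\le d_k\Big(1-\frac{|t-\tau_k|}{q-p}\Big),
\end{equation}
with equality at $t=\tau_k$.

The number of cells does not depend on $n$, and their endpoints are fixed multiples of $L$. So each cell, scaled by $1/n$, converges to an interval of positive length at most $\alpha/3$. Call the cell {\em active for $k$} if $\theta_k$ is interior to this interval, $k\in1..\kappa$. The two limiting grids have no point in common, so every $k\in1..\kappa$ has an active cell; its enlargement $(a-g,a+2g]$ lies in $S_k\cup S_{k+1}$ for large $n$, because $2\alpha/3<\alpha$.

Apply Lemma~\ref{lem:freq} and \eqref{eq:peak} twice to a cell active for $k$. Taking for $(p,q]$ the cell and for $t$ its midpoint shows that its score has a positive limit. Taking for $(p,q]$ the enlargement shows that its candidate is $\tau_k+o(n)$. An inactive cell lies in one segment up to length $o(n)$, so its score tends to $0$ by Lemma~\ref{lem:freq}. For large $n$ the active cells are therefore processed first. Candidates of cells active for different $k$ are at least $\alpha n-o(n)>\lambda L$ apart, since $\lambda L\le\alpha\theta_{\kappa+1}n$. Hence, for each $k$, the first cell active for $k$ has its candidate listed.

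{\em The pieces have the required types.}
Listed candidates are at least $g$ away from each other and from $0$ and $L$. So the pieces, and the windows kept from them, have length at least $cn$ for some $c>0$. Choose $r_n=o(n)$ so that every change point is within $r_n/2$ of a cut. A piece shortened by $r_n/2$ at both ends has no change point in its interior, so every piece has a type. The piece containing the midpoint of $S_k$ meets $S_k$ in length at least $\min\{g,|S_k|/2\}>r_n$, so its type can only be $k$. An initial part of a piece inherits its type, which gives (a) and (b).
\end{proof}

\begin{remark}
The conventions in Definition~\ref{def:list} do not matter. The proof is unchanged if the radius $\lambda L/2$ is replaced by $\lambda L$, the spacing quoted in \cite{KR19}. Its second part applies to any list that leaves pieces of linear length and comes within $o(n)$ of every change point.
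\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
The families $\U$ and $\U'$ are faithful, by Lemma~\ref{lem:pair} or Lemma~\ref{lem:list}. A window $I$ of type $k$ in $\U$ satisfies $\|\bmu_I-\mu_k\|=\O(r_n/n)$, and likewise in $\U'$. So Lemma~\ref{lem:freq} provides $\epsilon_n\to0$ such that
\[
|\hd(I,J)-d(\mu_k,\mu'_l)|\le\epsilon_n
\]
whenever $I$ from $\U$ has type $k$ and $J$ from $\U'$ has type $l$. Put
\[
F(I):=\min_{G'\in\U'}\max_{J\in G'}\hd(I,J),\qquad f_k:=\min_l d(\mu_k,\mu'_l).
\]
Let $I$ have type $k$. By (a), $\max_{J\in G'}\hd(I,J)\ge f_k-\epsilon_n$ for every $G'$. By (b), applied to a minimizing $l$, this maximum is at most $f_k+\epsilon_n$ for some $G'$. Thus $|F(I)-f_k|\le\epsilon_n$.

Now argue in the same way for $\U$. By (a), $\min_{I\in G}F(I)\le\max_kf_k+\epsilon_n$ for every $G$. By (b), applied to a maximizing $k$, this minimum is at least $\max_kf_k-\epsilon_n$ for some $G$. Thus $\widehat D(\U,\U')$ is within $\epsilon_n$ of $\max_kf_k=D(\M(\y),\M(\y'))$. Exchange the two samples and add.
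\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consistency is trivial for $m=1$. Otherwise let $\eta$ be the least non-zero value of $\delta(\M(\y_i),\M(\y_j))$. By Proposition~\ref{prop:dist}, for all large $n$ and all $i,j$, the estimate $\hdelta(\y_i,\y_j)$ is below $\eta/2$ if $i$ and $j$ are in the same class, and above $\eta/2$ if they are not. As long as some class has no centre, the next centre is therefore taken from such a class. So each class receives exactly one of the $m$ centres, and every sample joins the centre of its own class. (By induction the result is the same if each sample joins the nearest sample already assigned, instead of the nearest centre.)

The algorithm needs at most $mN$ values of $\hdelta$. Under either rule a family has $\O(1/\lambda)$ windows, each of length at most $\lambda n$. By Remark~\ref{rem:cost}, one value of $\hdelta$ then costs $\O(\lambda^{-2}\cdot\lambda n\polylog n)$. The list rule also runs the list-estimator once on each sample. Every index lies in at most two cells, so a run takes $\O(n)$ evaluations of $\hd$ and $\O(n^2\polylog n)$ operations in all.
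\end{proof}

\section{Conclusion}
We have derived the theorem of Khaleghi and Ryabko directly from the convergence of frequencies. The proof shows that change-point estimation serves only to produce a faithful family of windows, and that pairs of adjacent blocks already form one.

\paragraph{Necessity of the conditions.}
The number $m$ is used only in Algorithm~\ref{alg:clust}. As noted in \cite{KR19}, it cannot be dispensed with, because of the impossibility result of \cite{R10b}. Under the pair rule, $\lambda$ serves only to make every segment at least three blocks long. It is conjectured in \cite{KR19} that some such bound must be supplied; we do not address this question.

\paragraph{Extensions and generalizations.}
Stationarity was used only through \eqref{eq:erg}. The proofs therefore apply whenever the frequencies in each $X^{(k)}$ converge almost surely to those of a fixed process $\mu_k$. This includes asymptotically mean stationary ergodic sequences, an extension suggested in \cite{KR19}.

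\paragraph{Finite-time guarantees.}
Ergodicity alone gives no rates, but the pair rule shows what a stronger assumption would have to deliver. Suppose that $\hd$ is not truncated and that $\|\hmu_I-\mu_k\|\le\epsilon$ whenever a block $I$ lies in a segment $S_k$. The proof of Proposition~\ref{prop:dist} then gives $|\hdelta-\delta|\le4\epsilon$, so the clustering is correct if $\epsilon<\eta/8$. It would thus suffice to control the frequencies in at most $6N/\lambda$ non-random stationary blocks.

\begin{thebibliography}{99}
\bibitem{Gray88} R.~M. Gray. {\em Probability, Random Processes, and Ergodic Properties}. Springer, 1988.

\bibitem{KKZ94} I.~Katsavounidis, C.-C.~J. Kuo and Z.~Zhang. A new initialization technique for generalized Lloyd iteration. {\em IEEE Signal Processing Letters}, 1(10):144--146, 1994.

\bibitem{KR12} A.~Khaleghi and D.~Ryabko. Locating changes in highly dependent data with unknown number of change points. In {\em Advances in Neural Information Processing Systems 25}, pages 3086--3094, 2012.

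\bibitem{KR13} A.~Khaleghi and D.~Ryabko. Nonparametric multiple change point estimation in highly dependent time series. In {\em Algorithmic Learning Theory}, LNAI 8139, pages 382--396, 2013. arXiv:1203.1515.

\bibitem{KR14} A.~Khaleghi and D.~Ryabko. Asymptotically consistent estimation of the number of change points in highly dependent time series. In {\em International Conference on Machine Learning}, 2014. See also arXiv:1302.3407.

\bibitem{KR19} A.~Khaleghi and D.~Ryabko. Clustering piecewise stationary processes. arXiv:1906.10921, 2019.

\bibitem{KRMP16} A.~Khaleghi, D.~Ryabko, J.~Mary and P.~Preux. Consistent algorithms for clustering time series. {\em Journal of Machine Learning Research}, 17(3):1--32, 2016.

\bibitem{R10} D.~Ryabko. Clustering processes. In {\em International Conference on Machine Learning}, 2010.

\bibitem{R10b} D.~Ryabko. Discrimination between B-processes is impossible. {\em Journal of Theoretical Probability}, 23(2):565--575, 2010.

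\bibitem{RR10} D.~Ryabko and B.~Ryabko. Nonparametric statistical inference for ergodic processes. {\em IEEE Transactions on Information Theory}, 56(3):1430--1435, 2010.

\bibitem{S47} H.~Scheff\'e. A useful convergence theorem for probability distributions. {\em Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem{Serra82} J.~Serra. {\em Image Analysis and Mathematical Morphology}. Academic Press, 1982.
\end{thebibliography}

\end{document}
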